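\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\tO}{\widetilde{O}}

\title{When Does Hoarding Pay? An Exact Threshold for RPPLNS\\ and a Resonance Attack on PPLNS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A member of a mining pool may delay the shares and blocks that it finds. For ``Pay-per-last-$N$-shares'' (PPLNS) and its randomised variant RPPLNS, the known incentive guarantees cover particular deviations or rest on numerical evidence. We prove guarantees against every hoarding strategy in the model of Lazos, Marmolejo-Coss\'io, Zhou and Katz. One strategic miner of hash power $\alpha$ mines only for the pool, the other members have power $\beta$ and are honest, one share in $D$ is a block, and there are no forks or difficulty changes. Asymptotic statements let $N$ grow with $N/D$ fixed.

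For $N\ge(\alpha+\beta)D$, RPPLNS has a sharp threshold at $\alpha=N/(N+D)$. The best possible long-run gain from hoarding is $e^{-\Theta(N)}$ below it and bounded away from zero above it. No queue-bag protocol with the same $N$ and $D$ has a higher threshold. PPLNS fails strictly earlier, because of a new attack in which the miner hoards in pulses that resonate with the queue. If the pool is the whole network and the miner releases everything on finding a block, then the gain in PPLNS vanishes for all $\alpha\le1/2$ exactly when $N\ge5D/3$, whereas RPPLNS needs only $N\ge D$. For the customary choice $N=2D$, the gain of every hoarding strategy in PPLNS vanishes if $\alpha\le\min(\beta,0.47)$.
\end{abstract}

\section{Introduction}

A Bitcoin miner who works alone may wait years for a block, so most miners join pools. Members prove their effort by submitting \emph{shares}, one in $D$ of which is a block, and the operator divides each block reward according to the shares it has received. In ``Pay-per-last-$N$-shares'' (PPLNS), the reward goes to the $N$ most recent shares. Lazos, Marmolejo-Coss\'io, Zhou and Katz \cite{rpplns} introduced RPPLNS, in which a new share evicts a uniformly random share instead of the oldest one. Both protocols are fair, reduce variance and resist pool hopping \cite{rosenfeld,rpplns}.

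Incentive compatibility is harder to establish. A miner can keep shares back and insert them just ahead of its own block, or keep a block back while it collects shares. It risks losing this hoard when someone else finds a block. Each report also changes what later reports will evict, so deviations interact over time. The authors of \cite{rpplns} gave numerical evidence in favour of RPPLNS and left three questions open:
\begin{enumerate}
\item What can be proved about the gain of an \emph{optimal} hoarding strategy?
\item Which of the queue-bag protocols, which interpolate between PPLNS and RPPLNS, gives the best incentives?
\item Does a miner who sees the PPLNS queue have an advantage over one who does not?
\end{enumerate}

\paragraph{Our Contributions.}
We work in the model of \cite{rpplns}. A single strategic miner (or coalition) of power $\alpha$ mines only for the pool, the remaining members have power $\beta$ and are honest, and there are no forks or difficulty changes. Let $\Gamma$ be the largest long-run gain per block interval that hoarding can achieve. Limits are taken as $N\to\infty$ with $\alpha$, $\beta$ and $N/D$ fixed.

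Our main result locates the threshold of RPPLNS whenever $N\ge(\alpha+\beta)D$. This condition says that the pool holds at least as many shares as it produces in one block interval of the network, and it is automatic if $N\ge D$. Against all strategies that hoard shares and blocks,
\[
\Gamma=\begin{cases}
e^{-\Theta(N)} & \text{if } \alpha<N/(N+D),\\
O(1/N) & \text{if } \alpha=N/(N+D),\\
\Theta(1) & \text{if } \alpha>N/(N+D)
\end{cases}
\]
(Theorems \ref{thm:finite}--\ref{thm:stock}). The last line holds for every queue-bag protocol, so for given $N$ and $D$ no member of that family has a higher threshold than RPPLNS.

The randomisation makes a real difference. In PPLNS a miner can hoard in periodic pulses, timed so that each pulse meets an earlier one as it leaves the queue. This \emph{resonance attack} has a gain bounded away from zero as soon as
\begin{equation}\label{eq:intro}
2\alpha-\frac{\alpha^3}{\alpha^2+\alpha\beta+\beta^2}>(1-\alpha)\frac ND
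\end{equation}
(Theorem \ref{thm:resonance}). The corresponding condition for RPPLNS has only $\alpha$ on the left. For instance, if $N=D$ and $\alpha+\beta=1$, a miner with $36\%$ of the power breaks PPLNS, while RPPLNS holds up to $50\%$. Condition \eqref{eq:intro} is the exact threshold for miners who release everything on finding a block, provided that $\alpha\le\beta/2$, or that $\alpha+\beta=1$ and $\alpha\le1/2$ (Theorem \ref{thm:sharp}).

We also give what is, to our knowledge, the first guarantee for PPLNS against all hoarding strategies. If $\alpha\le\beta$, then $\Gamma\to0$ when $N\ge2.2D$, and also when $N=2D$ and $\alpha\le0.47$ (Theorem \ref{thm:pplns}). Finally, seeing the queue is worth only $O(\sqrt{\log N/N})$ to a single strategic miner (Theorem \ref{thm:info}).

\subsection{Structure of the Paper}
Section \ref{sec:model} sets up the model. Section \ref{sec:rpplns} bounds the gain in RPPLNS. Section \ref{sec:attacks} gives the two attacks, and Section \ref{sec:pplns} contains the upper bounds for PPLNS. Section \ref{sec:future} lists the cases that we do not settle.

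\subsection{Related Work}
Rosenfeld \cite{rosenfeld} surveys the classical pool protocols. Schrijvers et al.\ \cite{schrijvers} began the formal study of delayed reports, and gave conditions under which withholding a single share does not pay in PPLNS. Zolotavkin, Garc\'ia and Rudolph \cite{zolotavkin} derived incentive conditions and equilibria for PPLNS miners who keep a stock of fixed size and release it before their own blocks. The deviation in our Theorem \ref{thm:stock} is theirs, and we claim no novelty for its break-even point in PPLNS. What is new is that this point is the threshold of RPPLNS against all strategies, and that it is not the threshold of PPLNS. Further specific reporting strategies are studied in \cite{qin,chang}. The closest work is \cite{rpplns}, which formulates the full hoarding problem for RPPLNS as a recurrence and evaluates it numerically. It also shows that a miner with no shares in the pool may profit from delaying a block, and our exponential lower bound uses this deviation.

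In expectation, RPPLNS pays the geometric weights that Fisch, Pass and Shelat \cite{fisch} showed to be socially optimal for honest miners with power utilities. Can, Hougaard and Pourpouneh \cite{can} treat reward sharing axiomatically. Bounding all strategies by a potential function is the standard verification method for average-reward decision problems, and was applied to mining by Kiayias et al.\ \cite{kiayias}.

A different class of attacks divides hash power between the pool and solo mining. It includes lie-in-wait \cite{rosenfeld}, block withholding between pools \cite{eyal}, and the power adjusting strategies that Doger and Ulukus \cite{doger} recently analysed for PPLNS. These lie outside the model of \cite{rpplns}, and our guarantees do not cover them.

\section{The Pool Protocols}\label{sec:model}

\subsection{Pool Basics}

\paragraph{Shares and Blocks.}
There is a strategic pool miner $m_1$, an honest pool miner $m_2$ and an honest outside miner $m_0$. Their powers are $\alpha>0$, $\beta>0$ and $\gamma=1-\alpha-\beta\ge0$. In each \emph{turn} one miner, chosen with these probabilities, finds a solution. The solution is a block with probability $1/D$ and a share otherwise. Miner $m_2$ reports every solution at once. Miner $m_0$ publishes its blocks, and its shares have no effect. We call the blocks of $m_0$ and $m_2$ \emph{foreign}.

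\paragraph{Hoarding.}
Miner $m_1$ holds $s\ge0$ private shares and $b\in\{0,1\}$ private blocks; a second private block is discarded. We put no upper bound on $s$. Between turns, $m_1$ may report any number of these solutions, one at a time. The publication of any block destroys what remains of the hoard. A \emph{step} is a turn or a single report by $m_1$. A \emph{strategy} is any randomised rule that may depend on the entire history. It is \emph{prompt} if, on finding a block, $m_1$ immediately reports all of its shares and then the block.

\paragraph{Gain.}
A block is worth $1$. Let $R_T$ be the revenue of $m_1$ in $T$ turns, starting from a full pool and an empty hoard. Honest mining earns $\alpha$ per $D$ turns, so we define
\[
\Gamma=\sup_{\text{strategies}}\ \limsup_{T\to\infty}\frac DT\,\E R_T-\alpha\ \ge 0 .
\]
We write $\Gamma_{\rm pr}$ for the same quantity restricted to prompt strategies.

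\paragraph{Notation.}
Throughout, $N\ge2$, $t_+=\max(t,0)$, and
\[
c=\frac ND,\qquad p=\alpha+\beta,\qquad f=\frac\alpha p,\qquad z_0=\frac\beta p,\qquad \mu=1-\alpha .
\]
Thus $\alpha\le N/(N+D)$ is equivalent to $\alpha\le\mu c$. In asymptotic statements $\alpha,\beta,c$ are fixed and $N\to\infty$. The letter $K$ stands for positive constants that depend only on $\alpha,\beta,c$.

\subsection{PPLNS, RPPLNS and Queue-bag Protocols}
The pool holds $N$ reports. Each new report, whether share or block, is inserted and evicts an old one. If the new report is a block, each of the $N$ reports then held is paid $1/N$. PPLNS evicts the oldest report, and RPPLNS evicts a uniformly random one.

A \emph{queue-bag protocol} passes reports through a queue of length $Q\in\{0,\dots,N\}$. A report that leaves the queue replaces a uniformly random member of a bag of size $N-Q$, or is evicted if there is no bag. We index the family so that $Q=0$ is RPPLNS and $Q=N$ is PPLNS.

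We number the reports $1,2,\dots$ and call these numbers \emph{positions}. Let $U$ be the number of reports so far, and let $V=U+s+b$. Position $j$ is \emph{covered} if $U<j\le V$, that is, if $m_1$ would fill it by emptying its hoard. Statements about the state in a turn refer to the start of that turn.

\subsection{Potentials}
Let $\Phi$ be a function of the history. Its \emph{drift} in a turn is
\[
D\cdot\E[\text{payment to }m_1+\text{change in }\Phi\mid\text{history}]-\alpha .
\]
A report by $m_1$ is \emph{harmless} if the expected payment to $m_1$ plus the expected change in $\Phi$ is at most $0$. Suppose that $\Phi$ is bounded below, all reports are harmless, and the drift never exceeds $\varepsilon$. Summing over the steps then gives $\Gamma\le\varepsilon$.

\section{Incentive Compatibility of RPPLNS}\label{sec:rpplns}

Let $k$ be the number of reports in the bag that belong to $m_2$, and put
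\[
z=\frac kN,\qquad \rho=1-\frac1N,\qquad y=\rho^s,\qquad x=zy .
\]
Then $x$ is the fraction of the bag that $m_2$ expects to keep if $m_1$ reports all of its shares. Reporting a share leaves $x$ unchanged in expectation.

\subsection{A Bound for Every Strategy}
A report by $m_1$ lowers $k$ with probability $k/N$. It therefore lowers the harmonic number $\mathcal H_k=\sum_{i=1}^k1/i$ by exactly $1/N$ in expectation, whatever the value of $k\ge1$. Measured in this way, the effect of a report does not depend on its timing. We build the potential on this observation.

\begin{theorem}\label{thm:finite}
In RPPLNS, if $N\ge(\alpha+\beta)D$ and $\alpha\le N/(N+D)$, then $\Gamma\le\alpha\left(3/N+D/N^2\right)$.
\end{theorem}

\begin{proof}
Let $G(t)=1-t+(t-z_0)_+^2/(2f)$. On $[0,1]$ this function is convex and non-increasing, with $G''\le1/f$ and $f|G'(t)|\le1-t$. Define
\[
\Psi=cz_0\left(\frac{s+b}N-\mathcal H_k\right)+b\left(G(x)+\frac1N\right)+\frac s{2N^2}.
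\]

We first check that reports are harmless. No report increases the first term in expectation. Suppose that $m_1$ reports a share. If $z\le z_0$, then $x$ stays in the range where $G$ is linear. If $z>z_0$, the new value of $x$ has variance at most $z(1-z)/N^2\le f/N^2$. In both cases $G(x)$ grows by at most $1/(2N^2)$ in expectation, and the third term pays for this. A reported block pays $1-\rho z\le G(x)+1/N$ in expectation, and the second term pays for this.

Now consider a turn, and put $w=(k+1)/(N+1)$. We list the expected contributions, multiplied by $D$.
\begin{itemize}
\item Solutions of $m_1$ add at most $\alpha z_0+\alpha D/(2N^2)$ to the first and third terms.
\item Solutions of $m_2$ raise $k$ with probability $1-z$, which contributes $-\beta z_0(1/w-1)$.
\item Blocks of $m_2$ pay $\beta\rho(1-z)\le\beta(1-w)$.
\item Foreign blocks destroy the hoard, which contributes at most $-\mu cz_0s/N$ to the first and third terms.
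\item The second term contributes at most $\alpha(G(x)+1/N)$. This is immediate if $b=0$. If $b=1$, foreign blocks contribute $-\mu(G(x)+1/N)$, and shares of $m_2$ cannot increase $G(x)$. Since $\alpha/c\le f$, shares of $m_1$ contribute at most
\[
\alpha D\,(G(\rho x)-G(x))\le f\,|G'(\rho x)|\le1-\rho x\le G(x)+1/N .
\]
\end{itemize}
We add these, using $pz_0=\beta$ and $x\ge wy-1/N$. The drift is at most
\[
\left(2\beta-\alpha wy-\beta w-\frac{pz_0^2}w\right)+\frac p2(x-z_0)_+^2-\mu cz_0\frac sN+\frac{2\alpha}N+\frac{\alpha D}{2N^2}.
\]
The expression in parentheses equals
\[
2\alpha z_0(1-\sqrt y)-\frac{\beta(w-z_0)^2+\alpha(w\sqrt y-z_0)^2}w .
\]
Since $x\le w\sqrt y\le w\le1$, half of the fraction absorbs $\frac p2(x-z_0)_+^2$. Moreover $2(1-\sqrt y)\le s/N+1/N^2$, by Bernoulli's inequality for $s\ge2$ and directly for $s\le1$. Hence
\begin{equation}\label{eq:psi}
\text{drift of }\Psi\le-\frac\beta2(w-z_0)^2-z_0(\mu c-\alpha)\frac sN+\alpha\left(\frac3N+\frac D{N^2}\right).
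\end{equation}
As $\Psi$ is bounded below and $\alpha\le\mu c$, the theorem follows.
\end{proof}

\subsection{The Value of Honest Mining}
To remove the error of order $1/N$ we need the exact value of emptying the hoard and being honest afterwards. Put $c'=(N-1)/D$ and $\rho'=\rho(1-1/D)$, and define
\[
v=-c'x+b(1-\rho'x).
\]

\begin{lemma}\label{lem:v}
Reporting a share leaves $v$ unchanged in expectation. Reporting a block changes payment plus $v$ by $-(1+c')\rho z(1-y)$ in expectation. The drift of $v$ is
\begin{equation}\label{eq:v}
(1-y)\Big[\beta\rho'(1-z)-\mu c'z\Big]+b\left[\rho'y\left(z+\frac{D-1}N(pz-\beta)\right)-1\right].
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds because $v$ is affine in $x$. After a reported block, payment plus $v$ has mean $1-(1+c')\rho z$. The second claim follows because $c'+\rho'=(1+c')\rho$.

For the drift, first let $b=0$, and again multiply by $D$. Solutions of $m_1$ contribute $\alpha\rho'x+\alpha(1-\rho'x)=\alpha$. Shares of $m_2$ contribute $-\beta\rho'y(1-z)$. Destruction of the hoard contributes $-\mu c'z(1-y)$. The insertion and payment of a block of $m_2$ contribute $\beta(\rho-c'/N)(1-z)=\beta\rho'(1-z)$. This gives the first term.

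If $b=1$, the contribution $\alpha(1-\rho'x)$ is replaced by $-\mu(1-\rho'x)$. Shares of the two pool miners also change $1-\rho'x$, which contributes $\rho'y(\alpha z-\beta(1-z))(D-1)/N$. This gives the second term.
\end{proof}

For $N=2D$ and large $N$, the first term of \eqref{eq:v} can be positive only if $m_1$ owns more than $2/3$ of the bag. At $s=0$, the second can be positive only if $m_1$ owns less than $1/3$. These values agree with the boundaries $0.70$ and $0.35$ found numerically in \cite{rpplns}.

\subsection{The Gain Is Exponentially Small}
Below the threshold, \eqref{eq:v} is positive only in states that an honest miner rarely visits. A strategic miner can, however, steer the pool to these states. We show that the journey costs more than it can bring in.

\begin{theorem}\label{thm:exp}
In RPPLNS, if $c\ge\alpha+\beta$ and $\alpha<c/(1+c)$, then $\Gamma=e^{-\Theta(N)}$.
\end{theorem}

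\begin{proof}
For the lower bound, let $m_1$ be honest with one exception. On finding a block when $k=N$, it waits one turn and then reports everything, shares first. The drift of $v$ in that turn tends to $\alpha/c>0$, and every other step contributes zero. The exception occurs if $m_2$ finds $N+1$ solutions in a row, the last $N$ of these overwrite distinct places in the bag, and $m_1$ then finds a block. Its frequency is therefore at least $\beta^{N+1}(N!/N^N)\alpha/D=e^{-O(N)}$.

For the upper bound, fix a small $\delta>0$ and let $N$ be large. The constants $K$ will not depend on $\delta$. When $x\ge z_0/2$,
\[
\Psi-v=-cz_0\mathcal H_N+c(x-z_0\ln x)+b\,\frac{(x-z_0)_+^2}{2f}+O(1/N).
\]
The derivative of $x-z_0\ln x$ vanishes at $z_0$. After adding a constant to $\Psi$ we may therefore assume that
\begin{equation}\label{eq:close}
|\Psi-v|\le K(x-z_0)^2+K/N\qquad\text{whenever }x\ge z_0/2 .
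\end{equation}

\emph{Phases.} Call a state \emph{calm} if $|z-z_0|\le\delta$ and $s\le\delta N$. By \eqref{eq:psi}, the drift of $\Psi$ is negative in all other states. We consider $T$ turns from an arbitrary state and divide them into alternating phases. A \emph{recovery phase} lasts until the state is calm, and may be empty. In the \emph{quiet phase} that follows, we track
\[
A=\frac1N(\text{shares destroyed in this phase})+\frac1{N^2}\sum_{\text{turns of this phase}}s .
\]
The phase ends as soon as $A\ge\delta$. The hoard grows by at most one per turn, so throughout a quiet phase, including its end, we have $s\le K\sqrt\delta N$ and $A\le K\sqrt\delta$.

\emph{Concentration.} Let $\hat x=\rho^bx$. In a step that destroys $d$ shares, the new value of $\hat x-z_0$ is
\[
\begin{cases}
(1-p/N)(\hat x-z_0)+\xi+O(d/N)+O((s+1)/N^2)&\text{in a turn},\\
(\hat x-z_0)+\xi+O(d/N)&\text{in a report},
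\end{cases}
\]
where $\xi$ is a martingale difference with $|\xi|\le K/N$. Indeed, if we ignore the destruction of shares, a report preserves the mean of $\hat x$, and a turn changes it by $(\beta\rho^{s+b}-p\hat x)/N+O(1/N^2)$.

Set $\xi=0$ in recovery phases. Let $M$ be the sum of all $\xi$ so far, each discounted by $1-p/N$ for every later turn. The last $j$ turns and their reports contain at most $2j+N+1$ quiet steps. The squared bounds on the terms of $M$ therefore sum to at most $K/N$. Say that \emph{failure} occurs when $|M|>\delta$. By the maximal form of Azuma's inequality, applied once for each turn, failure has probability at most $2(T+1)e^{-\delta^2N/K}$. Until failure, the recursion shows that in every quiet phase
\begin{equation}\label{eq:near}
|x-z_0|\le K(\delta+A),\qquad\text{and hence}\qquad|z-z_0|\le K\sqrt\delta .
\end{equation}

\emph{The combined potential.} At $z=z_0$ and $y=1$, the two brackets of \eqref{eq:v} tend to $z_0(\alpha-\mu c)<0$ and $z_0-1<0$. So, for small $\delta$, in a quiet phase before failure the drift of $v$ is at most $-s/(KN)$, and a reported block loses at least $s/(KN)$. On the other hand, $A$ grows by at most $Ks/(ND)$ per turn in expectation, and by $s/N$ at a reported block. Hence there is an $\eta>0$, independent of $\delta$, for which $v+\eta A$ has non-positive drift and harmless reports.

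Let $\Phi=\Psi$ in recovery phases and $\Phi=v+\eta A-K_1\delta^2$ in quiet phases. By \eqref{eq:close} we can choose $K_1$, independently of $\delta$, so that $\Phi$ does not increase when a quiet phase begins. When it ends we have $\delta\le A\le K\sqrt\delta$, so \eqref{eq:close} and \eqref{eq:near} give
\[
\Psi-v\le KA^2\le K\sqrt\delta\,A\le\eta A-K_1\delta^2
\]
for small $\delta$. Thus $\Phi$ does not increase then either.

We stop this accounting at failure, after which $m_1$ earns at most $T+1$. The potential is always at least $-K\log N$, and it starts below $K(\log N+s/N)$, where $s$ is the initial hoard. Therefore
\[
\E R_T\le\frac{\alpha T}D+K\left(\log N+\frac sN\right)+2(T+1)^2e^{-\delta^2N/K}.
\]
Take $T=\lceil e^{\theta N}\rceil$ for a sufficiently small constant $\theta>0$, and apply this bound to consecutive periods of $T$ turns. Foreign blocks ensure that $\E s\le D/\mu$ at the start of each period. It follows that $\Gamma\le KD\log N/T=e^{-\Omega(N)}$.
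\end{proof}

\section{Strategic Share Hoarding}\label{sec:attacks}

\subsection{Queue-bag Protocols}
Above $N/(N+D)$, the fixed stock of \cite{zolotavkin} defeats the whole family.

\begin{theorem}\label{thm:stock}
If $\alpha>c/(1+c)$, then $\liminf_{N\to\infty}\Gamma_{\rm pr}>0$ for queue-bag protocols with any queue lengths $Q=Q(N)$.
\end{theorem}

\begin{proof}
Report $i$ is paid by the blocks among reports $i,\dots,i+L-1$, where $L$ is its lifetime. The lifetime is $N$ if $Q=N$, and otherwise $Q$ plus a geometric variable of mean $N-Q$. Thus $\E L=N$ and $\Prob(L\le j)\le j/N$.

Fix a small $\eta>0$ and put $H=\lceil\eta N\rceil$. Let $m_1$ be prompt, keep up to $H$ shares, and report any excess. This strategy ignores the bag, so lifetimes are independent of the mining process.

Consider a report $i$ made by $m_2$ in a given turn $t\ge2H/\alpha$. Let $s$ be the hoard after that turn, and let $j=i+L-1$. Among later turns, let $\tau_1$ count those with $V<j$, and let $\tau_2$ count those in which $j$ is covered. A block of $m_1$ pays report $i$ only if it is found in a turn of the first kind. So the expected payment to report $i$ is at most
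\begin{equation}\label{eq:pay}
\frac{1+p\,\E\tau_1+\beta\,\E\tau_2}{ND}.
\end{equation}

A covered position is filled within $H$ further pool solutions, unless a foreign block comes first. This takes at most $H/p$ turns in expectation, and a foreign block comes first with probability at most $K\eta$. Hence $\E\tau_2\le(1+K\eta)H/p$.

Every pool solution raises $V$ by one, and only destruction lowers it. Therefore
\[
p\,\E\tau_1\le\E(L-1-s)_++\frac{\mu H}D\,\E(\tau_1+\tau_2).
\]
For large $N$, with probability at least $1-K\eta$ the last $2H/\alpha$ turns contain no block and at least $H$ shares of $m_1$, and $L>H$. In that case $\min(s,L-1)=H$. So $\E(L-1-s)_+\le N-1-H+K\eta H$, and solving for $\E\tau_1$ gives
\[
p\,\E\tau_1\le N-1-H+\frac{\mu cH}p+K\eta H .
\]
Thus \eqref{eq:pay} is at most $\frac1D\left(1-\eta(\alpha-\mu c)/p+K\eta^2\right)$. No block is lost, so the pool earns $p$ per $D$ turns, and $m_1$ receives whatever $m_2$ does not. We conclude that $\Gamma_{\rm pr}\ge\eta z_0(\alpha-\mu c)-K\eta^2$, which is positive for small $\eta$.
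\end{proof}

\begin{corollary}
If $c\ge\alpha+\beta$ and $\Gamma\to0$ for some sequence of queue-bag protocols, then $\Gamma\to0$ for RPPLNS. Moreover, RPPLNS has $\Gamma\to0$ for all $\alpha\le1/2$ and all $\beta$ if and only if $c\ge1$.
\end{corollary}

\subsection{Resonance in PPLNS}
From here on the protocol is PPLNS. Let $\chi_j=1$ if report $j$ belongs to $m_1$, and $\chi_j=0$ otherwise. The initial queue occupies positions $1-N,\dots,0$. For $j\ge U$ define
\[
Z_j=\frac1N\,\#\{i:\ j-N<i\le U,\ \chi_i=0\}.
\]
This is the fraction of the queue left to $m_2$ if $m_1$ fills all positions up to $j$. The analogue of $v$ is the bounded function
\[
u=-\frac1D\sum_{j>V}Z_j+b(1-Z_V).
\]

\begin{lemma}\label{lem:u}
Reporting a share leaves $u$ unchanged. Reporting a block lowers payment plus $u$ by at least $\frac1D\sum_{j=U+2}^VZ_j$, and leaves it unchanged if $s=0$. If $b=0$, the drift of $u$ is
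\begin{equation}\label{eq:u}
\beta\left(1-\frac1D\right)\frac mN-\frac\mu D\sum_{j\text{ covered}}Z_j,\qquad\text{where}\quad m=\sum_{i=U+2-N}^{\min(U,\,V+1-N)}\chi_i .
\end{equation}
\end{lemma}

\begin{proof}
Reporting a share changes neither $V$ nor any $Z_j$. A reported block pays $1-Z_{U+1}\le1-Z_V$ and lowers $V$ to $U+1$. This proves the first two claims.

For the drift we multiply by $D$. Solutions of $m_1$ contribute $\alpha Z_{V+1}+\alpha(1-Z_{V+1})=\alpha$. Destruction gives the last term of \eqref{eq:u}. Shares of $m_2$, and the insertion and payment of its blocks, contribute respectively
\[
\beta\left(1-\frac1D\right)\left(Z_{V+1}-\frac{(N-1-s)_+}N\right)\quad\text{and}\quad\beta\left(1-\frac1D\right)\left(\frac{N-1}N-Z_{U+1}\right).
\]
Finally, $\min(s,N-1)-N(Z_{U+1}-Z_{V+1})=m$.
\end{proof}

So a hoard of $s$ shares is useful to the extent that the next $s$ reports to be evicted are the miner's own. With a fixed stock, a fraction $f$ of them are. But a released hoard forms a solid run in the queue, and this run reaches the exit exactly $N$ reports later. That is the time to hoard again. Put
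\[
r=\frac\alpha\beta,\qquad S=1+r+r^2,\qquad\omega=\alpha\left(1+\frac{1+r}S\right)=2\alpha-\frac{\alpha^3}{\alpha^2+\alpha\beta+\beta^2}.
\]

\begin{theorem}\label{thm:resonance}
In PPLNS, if $\omega>\mu c$, then $\liminf_{N\to\infty}\Gamma_{\rm pr}>0$.
\end{theorem}

\begin{proof}
Let $\delta=(1+r)/S$, so that $\delta\le\min(1,1/r)$. Fix a small $\eta>0$ and put $H=\lceil\eta N\rceil$. Choose an integer $J$ for which the period $P=(N+\delta H)/J$ lies between $(3+1/r)H$ and twice that value. \emph{Zone $i$} is the interval $[iP,\,iP+H/r)$. The miner is prompt. While $U$ is in a zone it keeps up to $H$ shares, and at other times it reports everything.

\emph{Pulse $i$} consists of the turns in which $U$ is in zone $i$. The drift of $u$ vanishes outside pulses, and reports leave payment plus $u$ unchanged. Fix $i>J$, and condition on the history at the start of pulse $i-J$. For large $N$, the following all hold with probability at least $1-K\sqrt\eta$.
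\begin{itemize}
\item No block is found during the two periods that begin at $(i-J)P$ and $iP$.
\item At most $\sqrt\eta N$ shares are destroyed between the two pulses. This is Markov's inequality, as the expected number is at most $KH$.
\item From the start of pulse $i-J$ to the end of pulse $i$, the number of solutions of each miner in every interval of turns is within $o(N)$ of its mean.
\end{itemize}
Assume these events. Then $Z_j=z_0+O(\sqrt\eta)$ for every position $j$ covered during pulse $i$.

Measure positions from the start of a zone in units of $H$, ignoring errors $o(1)$. For pulse $i-J$, miner $m_2$ fills $[0,1/r]$ and miner $m_1$ fills $[1/r,1/r+1]$. After that, $m_1$ has density $f$. In pulse $i$, $U$ advances at rate $\beta$ and $V$ at rate $p$. So position $t\ge0$ is covered for $(H/p)\varphi(t)$ turns, where
\[
\varphi(t)=\min(rt,\ 1+1/r-t)_+ .
\]
The report that lies $N$ places before position $t$ is at position $t+\delta$ relative to zone $i-J$. Summing over the turns of pulse $i$, we obtain, up to $o(N^2)$,
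\begin{align*}
\sum s&=\frac{H^2}p\int_0^\infty\varphi=\frac{H^2}{2\alpha},\\
\sum m&=\frac{H^2}p\left(\int_{1/r-\delta}^{1/r+1-\delta}\varphi+f\int_{1/r+1-\delta}^{1/r+1}\varphi\right)
=\frac{H^2}p\left(\frac12+\delta-\frac{S\delta^2}{2(1+r)}\right)=\frac{H^2\omega}{2\alpha p}.
\end{align*}
By \eqref{eq:u}, the total drift of the pulse is $\frac{z_0H^2}{2\alpha N}\left(\omega-\mu c+O(\sqrt\eta)\right)$.

In every case the drift in one turn is at most $KH/N$ in absolute value. A pulse ends within $H/r+1$ reports of $m_2$, so its length has second moment at most $KH^2$. By Cauchy--Schwarz, the exceptional event changes the expected total by at most $K\eta^{1/4}H^2/N$. For small $\eta$, pulse $i$ therefore has conditional expected total drift at least $H^2/(KN)$.

Sum over all $i$ for which pulse $i-J$ starts by turn $T$. This differs from the total drift of the first $T$ turns by an amount whose expectation is bounded independently of $T$. The expected number of such $i$ is at least $\beta T/P-O(1)$. Hence $\Gamma_{\rm pr}\ge\eta/K$.
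\end{proof}

Since $\omega>\alpha$, PPLNS fails strictly before $\alpha$ reaches $N/(N+D)$. For $\gamma=0$ the condition of the theorem reads $c<r+1-1/S$. At $c=1$ this is $r+r^2+r^3>1$, which holds for $\alpha\ge0.36$.

\section{Incentive Compatibility of PPLNS}\label{sec:pplns}

\subsection{Accounting by Position}
The state of PPLNS is an entire queue, which makes a potential in time hard to find. Instead we sweep through the positions and compare each one with the position $N$ places earlier. This reduces the problem to two variables.

Let $T=N^2$. It suffices to bound $\Gamma_T=(D/T)\E R_T-\alpha$ for a miner who starts with an empty hoard and an arbitrary queue. Indeed, in any period of $T$ turns, the expected revenue before the first foreign block empties the hoard is $O(1)$. After turn $T$, we let $m_1$ report everything and be honest. All errors below are uniform over strategies and initial queues, and $\tO$ hides powers of $\log N$.

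For each position $j\ge1$ let
\[
h_j=\frac pD\,\#\{\text{turns in which $j$ is covered}\},\qquad\kappa_j=r-(1+r)\chi_j ,
\]
and let $\nu_j$ be the number of steps in which $V$ falls from at least $j$ to below $j$. We say that such a step \emph{uncovers} $j$. Note that $p\chi_j+\beta\kappa_j=\alpha$. For $j>N$ put
\[
g_j=h_{j-N},\qquad\chi'_j=\chi_{j-N},\qquad\kappa'_j=\kappa_{j-N},\qquad\nu'_j=\nu_{j-N}.
\]
The values $g_j$ and $h_j$ accumulate over time. Let $g_j(\sigma)\le g_j$ be the running value of $g_j$ at the start of the turn in which the running value of $h_j$ passes $\sigma$. For a sequence $(X_j)$ and a function $q(g,\sigma)$, define
\[
\Av(X)=\frac1T\,\E\sum_{j>N}X_j,\qquad\langle q\rangle=\frac1T\,\E\sum_{j>N}\int_0^{h_j}q(g_j(\sigma),\sigma)\,d\sigma .
\]

\paragraph{Typical Histories.}
The value $V$ increases only in turns. In each turn it rises by exactly one with probability $p+O(1/D)$, and otherwise it does not increase. Consider the sets of turns defined by $t\ge t_0$, optionally with $j\le U<j'$ or $j\le V<j'$, where $t_0,j,j'=O(T)$. Membership of a turn is known before it is played. By Azuma's inequality, Chernoff bounds and a union bound, the following hold with probability $1-o(N^{-k})$ for every fixed $k$.
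\begin{itemize}
\item Among the first $\ell\le T$ turns of any such set, $m_2$ finds $\beta\ell+\tO(\sqrt\ell)$ solutions and $V$ rises $p\ell+\tO(\sqrt\ell)$ times.
\item Among the first $O(T)$ turns, every $N\log^2N$ consecutive turns contain a foreign block, and at most $\log^4N$ blocks.
\end{itemize}
The sums that we estimate are polynomially bounded, so we may assume these properties in pathwise estimates. They give $s=\tO(N)$. A covered position is filled within $s+1$ reports of $m_2$, so they also give $h_j,\nu_j=\tO(1)$. In particular, shifting the index by $N$ changes each of our averages by $o(1)$.

\begin{lemma}\label{lem:master}
Put $\hat\mu=\mu$ for a prompt strategy. For an arbitrary strategy, assume $c\ge p$ and put $\hat\mu=\mu(1-\alpha/(ec))$, where $e$ is Euler's number. Then
\[
\frac{cp}{z_0}\,\Gamma_T\le p\Av(\chi'h)-\hat\mu c\Av(h)+\hat\mu\langle g-\sigma\rangle+o(1).
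\]
\end{lemma}

\begin{proof}
Let $\Lambda=\frac1{TD}\E\sum_{\text{turns}}\sum_{j\text{ covered}}Z_j$. We first show that
\begin{equation}\label{eq:lambda}
\Gamma_T\le\frac\beta{cp}\Av(\chi'h)-\hat\mu\Lambda+o(1).
\end{equation}
For a prompt strategy this follows by summing \eqref{eq:u}, since $m\le1+\sum_{j\text{ covered}}\chi_{j-N}$.

\emph{Hoarded blocks.} For an arbitrary strategy let $a=\alpha/c\le f$ and $F=1-Z_V$. In the definition of $u$, replace $bF$ by $bB(F)$, where
\[
B(F)=a\,e^{F/a-1}\quad(F\le a),\qquad B(F)=F\quad(F\ge a).
\]
Since $B(F)\ge F$, the loss at a reported block is still at least that in Lemma \ref{lem:u}. A share of $m_1$ raises $F$ by at most $1/N$, and a share of $m_2$ does not raise it. Because $aB'\le B$, the new term contributes at most $aB'(F)-\mu B(F)+O(1/N)\le\alpha B(F)+O(1/N)$ to the drift when $b=1$. It contributes $\alpha B(F)+O(1/N)$ when $b=0$. The other contributions are as in Lemma \ref{lem:u} with $s+b$ in place of $s$, up to $O(1/N)$. So the drift exceeds \eqref{eq:u} by at most $O(1/N)$ plus
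\[
\alpha(B(F)-F)\le\frac{\alpha a}e\left(1-\frac Ff\right)_+=\frac{ap}e(Z_V-z_0)_+ .
\]
The inequality holds because $B(F)-F$ is convex, equals $a/e$ at $0$, and vanishes for $F\ge f$.

We claim that
\begin{equation}\label{eq:late}
p\sum_{t\le T}(Z_V-z_0)_+\le\sum_{\text{steps}}\ \sum_{j\text{ uncovered}}Z_j+o(T).
\end{equation}
Once made, a report $i$ of $m_2$ is counted in $Z_V$ exactly when $V<i+N$. Call such a turn \emph{late for $i$} if it comes more than $N/p$ turns after the report. Miner $m_2$ makes $z_0N+\tO(\sqrt N)$ reports in $N/p$ turns. So, after the first $O(N)$ turns, $N(Z_V-z_0)_+$ is at most $\tO(\sqrt N)$ plus the number of reports for which the turn is late.

Let $d_i$ be the total decrease of $\min(V,i+N)$ after report $i$. In the first $N/p$ turns after the report, $V$ rises $N-\tO(\sqrt N)$ times. At the end of these turns, the gap between $\min(V,i+N)$ and $i+N$ is therefore at most $\tO(\sqrt N)$ plus the decrease so far. It follows that $V$ rises at most $d_i+\tO(\sqrt N)$ times in late turns. Hence there are at most $d_i/p+\tO(\sqrt N)$ late turns for $i$. Each uncovering of a position $j$ adds one to at most $NZ_j+1$ of the $d_i$. This proves \eqref{eq:late}.

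On the right of \eqref{eq:late}, foreign blocks contribute at most $\mu\Lambda T$ in expectation. The terms due to blocks reported by $m_1$ are paid for by the loss in Lemma \ref{lem:u}, as $a/e<1$. This proves \eqref{eq:lambda}.

\emph{A lower bound on $\Lambda$.} Let $j>N$ be covered in some turn, and let $g,\sigma$ be the running values of $g_j,h_j$. Let $\ell$ be the number of earlier turns with $U\ge j-N$, so that $NZ_j\ge\beta\ell-\tO(\sqrt N)$. We count the earlier turns with $V\ge j-N$ in two ways. Splitting according to whether $U<j-N$, their number is $Dg/p+\ell$. Splitting according to whether $V\ge j$, it is at least $D\sigma/p+N/p-\tO(\sqrt N)$, because $V$ has climbed from $j-N$ to $j$. Therefore
\[
cZ_j\ge z_0(c-g+\sigma)-\tO(N^{-1/2}).
\]
Summing gives $\Lambda\ge\frac{z_0}{cp}\langle c-g+\sigma\rangle-o(1)$. Substituting this into \eqref{eq:lambda} completes the proof.
\end{proof}

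The next lemma collects the constraints that the sweep must satisfy. Homogeneity refers to positive scalings of the quadrant $[0,\infty)^2$.

\begin{lemma}\label{lem:rules}
Let $q$ be Lipschitz and homogeneous of degree one. Let $\Theta(g,h)$ be homogeneous of degree two with Lipschitz gradient.
\begin{enumerate}
\item[(a)] $\Av\big(\Theta_g\,(\kappa'-\nu')+\Theta_h\,(\kappa-\nu)\big)=o(1)$, where the derivatives are taken at $(g_j,h_j)$.
\item[(b)] If $q\ge0$ is non-decreasing in both arguments, then $p\Av(\nu\,q(g,h))\ge\mu\langle q\rangle-o(1)$.
\item[(c)] If $q\ge0$ and the strategy is prompt, then $p\Av(\chi\,q(g,h))\ge\alpha\langle q\rangle-o(1)$.
\item[(d)] If $q$ is non-decreasing in $g$ and $\int_0^1q(1,\sigma)\,d\sigma\le0$, then $\langle q\rangle\le o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $j<j'\le j+\sqrt N$,
\[
D(h_{j'}-h_j)=p\,\#\{\text{turns}:j\le U<j'\}-p\,\#\{\text{turns}:j\le V<j'\}.
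\]
In the first set of turns $m_2$ finds exactly $\sum_{j<i\le j'}(1-\chi_i)$ solutions. In the second, $V$ rises exactly $\sum_{j<i\le j'}(1+\nu_i)$ times. As $p/\beta=1+r$, we get
\[
D(h_{j'}-h_j)=\sum_{j<i\le j'}(\kappa_i-\nu_i)+\tO(N^{1/4}).
\]
Cut the positions into batches of length $\lfloor\sqrt N\rfloor$. Within a batch, $g$ and $h$ vary by $\tO(N^{-1/2})$. By Taylor's theorem, the sum in (a) over a batch equals $D$ times the increment of $\Theta(g,h)$, up to $\tO(N^{1/4})$. The increments telescope, and $g_j=h_j=0$ for $j>T+N$. The whole sum is thus $\tO(D+TN^{-1/4})=o(T)$.

(b) In each turn, a foreign block uncovers every covered position, except possibly $U+1$, with probability $\mu/D$. By monotonicity, the final value $q(g_j,h_j)$ is at least the running value in that turn. Now sum over turns, noting that each turn covering $j$ advances $\sigma$ by $p/D$.

(c) In each turn, $m_1$ finds a block with probability $\alpha/D$. It then fills every covered position $j$, so $\chi_j=1$, and $g_j,h_j$ are final after that turn. This happens at most once for each $j$. We sum as in (b).

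(d) Let $q_1=q(1,1)$. The function $q(g,\sigma)-q_1\sigma=q(g,\sigma)-q(\sigma,\sigma)$ is non-negative for $\sigma\le g$ and non-positive for $\sigma\ge g$. Its integral over $[0,h]$ is therefore largest at $h=g$, where it is at most $-q_1g^2/2$. Since $g_j(\sigma)\le g_j$,
\[
\int_0^{h_j}q(g_j(\sigma),\sigma)\,d\sigma\le\frac{q_1}2\left(h_j^2-g_j^2\right),
\]
and the right side has average $o(1)$.
\end{proof}

\subsection{A Bound for Every Strategy}

\begin{theorem}\label{thm:pplns}
In PPLNS, if $\alpha\le\beta$ and
\[
c\ge\max\left(\alpha+\beta,\ \frac{2\alpha}{1-\alpha}+\frac\alpha e\right),
\]
then $\Gamma\to0$. For $\alpha\le\beta$, the condition holds if $c\ge2.2$, or if $c=2$ and $\alpha\le0.47$.
\end{theorem}

\begin{proof}
We apply Lemma \ref{lem:rules}(a) with $\Theta=gh$, and then part (b) with $q=g$. Using $p\chi'+\beta\kappa'=\alpha$ and $\beta\kappa\le\alpha$, we obtain
\begin{align*}
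p\Av(\chi'h)&=\alpha\Av(h)+\beta\Av(g\kappa-g\nu-h\nu')+o(1)\\
&\le2\alpha\Av(h)-z_0\mu\langle g\rangle+o(1).
\end{align*}
Since $0<\hat\mu\le\mu$, Lemma \ref{lem:master} gives
\[
\frac{cp}{z_0}\,\Gamma_T\le(2\alpha-\hat\mu c)\Av(h)+\hat\mu\langle fg-\sigma\rangle+o(1).
\]
The first term is non-positive by hypothesis. The second is at most $o(1)$ by Lemma \ref{lem:rules}(d), because $f\le1/2$.
\end{proof}

\subsection{Resonance Gives the Exact Threshold for Prompt Miners}
We now replace $gh$ by a function for which the triangular pulses of Theorem \ref{thm:resonance} are extremal.

\begin{theorem}\label{thm:sharp}
Suppose that $\alpha\le\beta/2$, or that $\gamma=0$ and $\alpha\le1/2$. Then in PPLNS, $\Gamma_{\rm pr}\to0$ if and only if $\omega\le\mu c$.
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{thm:resonance}. For sufficiency, note that $r\le1$ and define
\[
\Theta(g,h)=\begin{cases}
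\dfrac{g^2+(1+r)^2h^2}{2S}&\text{if }g\ge Sh,\\[2ex]
\dfrac{r^2g^2+2Sgh-r^2h^2}{2S(1+r^2)}&\text{if }r^2h/S\le g\le Sh,\\[2ex]
gh-\dfrac{(1+r)^2g^2+r^2h^2}{2S}&\text{if }g\le r^2h/S.
\end{cases}
\]
Put $X=\Theta_g-h$ and $Y=\Theta_h$. On the four rays that bound the three sectors, the values are as follows, whichever adjacent formula is used:
\[
\begin{array}{c|cccc}
(g,h)&(1,0)&(S,1)&(r^2,S)&(0,1)\\\hline
\Theta_g&1/S&1&(2S-1)/S&1\\
X&1/S&0&-r^2(1+r)^2/S&0\\
Y&0&(1+r)^2/S&0&-r^2/S
\end{array}
\]
Hence $\Theta$ has a Lipschitz gradient. In each sector $X$ and $Y$ are linear and do not change sign. With $\psi(t)=\max(rt,-t)$, the table therefore shows that everywhere
\begin{equation}\label{eq:cal}
\psi(X)+\psi(Y)=\frac{r(g+rh)}S\qquad\text{and}\qquad\Theta_g\ge\frac gS .
\end{equation}
In the three sectors $Y_g$ equals $0$, $1/(1+r^2)$ and $1$ respectively, and $Y_h\ge-r^2/S$ throughout. So $\hat Y=Y+h/S$ is non-negative and non-decreasing in both arguments.

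Since $\kappa,\kappa'\in\{r,-1\}$, we have $X\kappa'\le\psi(X)$ and $Y\kappa\le\psi(Y)-(1+r)\chi Y_+$. Lemma \ref{lem:rules}(a), then \eqref{eq:cal} with a shift of index, and then parts (b) and (c) give
\begin{align*}
p\Av(\chi'h)&=\alpha\Av(h)+\beta\Av(X\kappa'+Y\kappa)-\beta\Av(\Theta_g\nu'+Y\nu)+o(1)\\
&\le\omega\Av(h)-p\Av(\chi Y_+)-\beta\Av(\nu\hat Y)+o(1)\\
&\le\omega\Av(h)-\alpha\langle Y_+\rangle-z_0\mu\langle\hat Y\rangle+o(1).
\end{align*}
Let $\lambda=0$ if $r\le1/2$. Otherwise $\gamma=0$, and we let $\lambda=r^2\le r=\alpha/\mu$. By Lemma \ref{lem:master},
\[
\frac{cp}{z_0}\,\Gamma_T\le(\omega-\mu c)\Av(h)+\mu\langle q\rangle+o(1),\qquad q=g-\sigma-z_0\hat Y(g,\sigma)-\lambda Y_+(g,\sigma).
\]

It remains to check the hypotheses of Lemma \ref{lem:rules}(d). In the three sectors, $q_g$ equals $1$, $1-(z_0+\lambda)/(1+r^2)$ and $1-z_0$. All of these are non-negative. For $\sigma\le1$ we have $Y(1,\sigma)\ge0$, and its integral over $[0,1]$ is $\Theta(1,1)-\Theta(1,0)$. Thus
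\[
\int_0^1q(1,\sigma)\,d\sigma=\frac12-\frac1{(1+r)(1+r^2)}-\lambda\left(\frac1{1+r^2}-\frac1{2S}\right).
\]
If $r\le1/2$, this is negative because $(1+r)(1+r^2)\le15/8$. In the other case, $S\ge1+2r^2$ and $r\le1$ show that the last parenthesis is at least $1/3$. Using $1/t\ge2/3-t/9$ with $t=(1+r)(1+r^2)$, the integral is then at most
\[
\frac12-\frac59+\frac{r(1-r)^2}9\le\frac12-\frac59+\frac1{36}<0 .\qedhere
\]
\end{proof}

For $\gamma=0$ we have $\omega/\mu=r+1-1/S$, which increases to $5/3$ as $r$ increases to $1$.

\begin{corollary}
If $\gamma=0$, PPLNS has $\Gamma_{\rm pr}\to0$ for all $\alpha\le1/2$ if and only if $c\ge5/3$.
\end{corollary}

\subsection{The Value of Seeing the Queue}
One might hope to stop resonance by hiding the queue. Call a strategy \emph{blind} if it uses only the number of the current turn, the solutions found by $m_1$, and the published blocks with their finders. Let $\Gamma_{\rm blind}$ be the best gain of a blind strategy.

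\begin{theorem}\label{thm:info}
In PPLNS, for all fixed $\alpha,\beta,c$, we have $\Gamma-\Gamma_{\rm blind}=O(\sqrt{\log N/N})$.
\end{theorem}

\begin{proof}
Take any strategy. In each turn in which $m_1$ finds nothing and no block appears, a blind miner pretends, with probability $\beta/\mu$, that $m_2$ has found a share. It runs the given strategy on this simulated history, which has the correct distribution. The real and simulated histories contain the same blocks and the same reports of $m_1$, at the same times.

Fix a turn after the first $2N/\beta$, and let $\Delta=K\sqrt{N\log N}$. By Hoeffding's inequality, the following holds except with probability $N^{-2}$. Both histories contain at least $N$ reports of $m_2$ in the last $2N/\beta$ turns, and for every $\ell\le2N/\beta$ their numbers of such reports in the last $\ell$ turns differ by at most $\Delta$.

The $i$-th latest report of $m_1$ is in the queue exactly when $i$ plus the number of subsequent reports of $m_2$ is at most $N$. So the numbers of reports that $m_1$ has in the two queues differ by at most $\Delta+1$, and the payments for a block differ by at most $(\Delta+1)/N$. There is at most one block per $D$ turns on average, and the exceptional turns cost $O(D/N^2)$ per $D$ turns.
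\end{proof}

In particular, the resonance attack remains profitable when the queue is secret.

\section{Conclusion and Future Work}\label{sec:future}

For a single hoarding miner and $N\ge(\alpha+\beta)D$, the threshold of RPPLNS is exactly $N/(N+D)$. No queue-bag protocol does better, and PPLNS does strictly worse, because its fixed lifetime lets the miner arrange in advance which reports will be evicted. Several cases remain open.

\subsection{The Full Threshold of PPLNS}
We have not determined the threshold of PPLNS against miners who also hoard blocks. At $\alpha=\beta=1/2$, our results place the critical value of $N/D$ between $5/3$ and $2+1/(2e)$. We conjecture that it is $5/3$. Theorems \ref{thm:pplns} and \ref{thm:sharp} also leave out miners who own more than half of the pool.

\subsection{Short Windows and Payment Delay}
Our bounds on block hoarding use $N\ge(\alpha+\beta)D$, and we do not know the thresholds for shorter windows. We have also compared protocols at equal $N$, as in \cite{rpplns}. At equal $N$, the mean payment delay of RPPLNS is twice that of PPLNS, so a comparison at equal delay may rank them differently.

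\subsection{Several Strategic Miners}
Our upper bounds show that honest mining is an approximate equilibrium when every member satisfies their hypotheses. They do not exclude other equilibria in which several miners hoard. Information about the queue might matter more in such equilibria than it does in Theorem \ref{thm:info}.

\end{document}
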